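\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Kr}{\mathrm{Kr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\repair}{\textsc{Repair}}

\title{Attribute-Efficient Robust Learning of Polynomial Threshold Functions When a Sequential Adversary Writes the Irrelevant Attributes}
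\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms that learn sparse concepts from a constant fraction of outliers rely on distributional assumptions about all $n$ attributes, although only $K$ of them matter. We show that the irrelevant attributes can be handed to an adversary, as long as it cannot look ahead. In our model each sample is written from left to right. The $K$ relevant attributes are fresh standard Gaussians, and every other attribute is chosen with full knowledge of the past. The adversary may then replace the whole labeled sample, in an $\eta$ fraction of the rounds. For fixed $d$ and $c>0$, we learn $K$-sparse degree-$d$ polynomial threshold functions (PTFs) to error $\epsilon$ in polynomial time from $\poly(K/\epsilon)\log n$ samples, with noise tolerance $\Omega(\epsilon^{d+1+c})$, which depends on neither $K$ nor $n$. The guarantee is an online mistake bound, and it gives a PAC learner when the clean samples are i.i.d. If, in addition, the irrelevant attributes are independent of the relevant ones, with any joint distribution, we estimate the Chow vector and learn homogeneous halfspaces with near-optimal error $O(\eta^{1-c})$. The algorithm discards no samples. It overwrites single entries by a closed-form rule that gives every input stream the low-order moment bounds of a martingale, and that barely changes any low-degree polynomial of the relevant attributes.
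\end{abstract}

\section{Introduction}\label{sec:intro}

A $K$-sparse degree-$d$ polynomial threshold function (PTF) on $\R^n$ is the sign of a polynomial of degree at most $d$ in $K$ of the $n$ attributes; we write $\calH_{d,K}$ for this class. A learner is \emph{attribute-efficient} if its sample complexity is polynomial in $K$ and $\log n$. The notion goes back to the Winnow algorithm \cite{Lit88}, which has a second virtue besides its logarithmic dependence on $n$: it does not care how the irrelevant attributes are generated.

This virtue is lost in algorithms that tolerate a constant fraction of outliers. Zeng and Shen \cite{ZS23} gave an attribute-efficient learner for $\calH_{d,K}$ under the nasty noise of \cite{BEK02}, assuming that all $n$ attributes are independent Gaussians. Their structural lemma, that the Chow vector of a sparse PTF is sparse, uses little about the irrelevant attributes beyond their independence from the relevant ones. Their filter needs much more. It treats a large variance in any sparse direction as evidence of corruption, so every group of irrelevant attributes must be well behaved. We ask whether this is necessary, and show that it is not, even in the following model.

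\begin{definition}[Learning against a sequential adversary]\label{def:model}
Fix an unknown set $\Lambda\subset[n]$ of at most $K$ \emph{relevant} attributes and an unknown $f^*:\R^n\to\{-1,1\}$ that depends only on them. Each round $t=1,\dots,T$ has three steps.
\begin{enumerate}[nosep]
\item The clean instance $x_t$ is written in the order $j=1,\dots,n$. If $j\in\Lambda$, then $x_{t,j}$ is drawn from $\mathcal N(0,1)$ independently of everything so far. Otherwise the adversary chooses $x_{t,j}$. The clean label is $y_t=f^*(x_t)$.
\item The adversary sees $(x_t,y_t)$ and outputs $(x'_t,y'_t)\in\R^n\times\{-1,1\}$. The two pairs may differ in at most $\eta T$ rounds.
\item The learner receives $x'_t$, predicts $\hat y_t$, and then receives $y'_t$. It makes a \emph{mistake} if $\hat y_t\ne y'_t$.
\end{enumerate}
The adversary is computationally unbounded and knows $f^*$, the algorithm, and everything that has happened so far. We call Step~2 \emph{sequential nasty noise}.
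\end{definition}

The irrelevant attributes may thus be heavy-tailed, copies of each other, arbitrary functions of earlier relevant attributes, or tuned to the state of the learner.

Existing approaches fall short in this model. Searching over $\Lambda$ takes time $n^{\Omega(K)}$. A variance-based filter has nothing to certify, since clean data may already have variance $K$ in a sparse direction. Winnow applies, but its analysis charges each outlier in proportion to the $\ell_1$-norm of the coefficients of the target polynomial. This norm can be $K^{\Omega(d)}$ times the typical value of the polynomial, so the resulting noise tolerance vanishes as $K$ grows.

\subsection{Main results}

In the PAC version of Definition~\ref{def:model}, the clean instances are i.i.d.\ from an unknown distribution $D$, and the goal is a hypothesis $h$ with small $\err(h):=\Pr_{x\sim D}(h(x)\neq f^*(x))$. Step~1 then amounts to the following.

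\begin{assumption}\label{as:causal}
Under $D$, for every $j\in\Lambda$, $x_j$ is standard Gaussian and independent of $(x_1,\dots,x_{j-1})$.
\end{assumption}

It holds, for instance, when the relevant attributes are Gaussian sources of an arbitrary causal network whose nodes are listed in temporal order.

\begin{theorem}[Theorem~\ref{thm:main}, informal]\label{thm:informal}
Fix $d\ge1$ and $c\in(0,1]$, and let $\eta\le O(\epsilon^{d+1+c})$. In the model of Definition~\ref{def:model}, there is an algorithm that takes $\poly(n/\epsilon)$ time per round and makes at most $\epsilon T$ mistakes in expectation, for every $f^*\in\calH_{d,K}$ and $T\ge\poly(K/\epsilon)\log n$. Under Assumption~\ref{as:causal} and sequential nasty noise, it PAC learns $\calH_{d,K}$ from $\poly(K/\epsilon)\log n\log(2/\delta)$ samples.
\end{theorem}

We obtain near-optimal error in a special case of Assumption~\ref{as:causal} where the order plays no role. The joint distribution of the irrelevant attributes is still arbitrary and unknown.

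\begin{assumption}\label{as:indep}
Under $D$, $x_\Lambda\sim\mathcal N(0,I)$ is independent of $x_{[n]\setminus\Lambda}$.
\end{assumption}

\begin{theorem}[Theorem~\ref{thm:indep}, informal]\label{thm:informal2}
Fix $d\ge1$ and $c\in(0,1)$. Under Assumption~\ref{as:indep} and sequential nasty noise, $\poly(K/\eta)\log n$ samples and $\poly(n/\eta)$ time suffice to estimate the degree-$d$ Chow vector of any $f^*$ within expected $\ell_2$ error $O(\eta^{1-c})$, and to learn $K$-sparse homogeneous halfspaces to expected error $O(\eta^{1-c})$.
\end{theorem}

\begin{remark}[Comparison to prior works]
We know of no earlier polynomial-time algorithm whose noise tolerance is independent of $K$ under Assumption~\ref{as:indep}, even for $d=1$, oblivious outliers and $\poly(n)$ samples. The algorithm of \cite{ZS23} has tolerance of order $\epsilon^{d+1}$ when all attributes are Gaussian.\footnote{We quote this bound as stated and use no lemma of \cite{ZS23}. The $L^2$ bound on their filter polynomial appears to need a correction for $d\ge2$: the polynomial $s^{-1/2}\sum_{j=2}^{s+1}(x_1^2x_j^2-1)$ lies in their class and has norm at least $\sqrt{2s}$.} That of \cite{SZ21} has tolerance of order $\epsilon$ for homogeneous halfspaces, under malicious noise and an isotropic log-concave distribution. Theorems~\ref{thm:informal} and~\ref{thm:informal2} match these exponents up to an arbitrarily small $c$. For $d\geq2$ we do not reach the tolerance $\epsilon^{1+c}$ of \cite{DKKLZ24}, which uses $n^{O(d)}$ samples and requires all attributes to be Gaussian.
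\end{remark}

\begin{remark}[Noise model]
Sequential nasty noise may both remove and insert samples. Up to fluctuations in the number of corruptions, it contains malicious noise \cite{Val85}, agnostic label noise and oblivious corruption in total variation. It is weaker than the noise in \cite{BEK02,ZS23}, where the adversary sees the whole sample in advance. We handle that adversary with the same tolerance and in polynomial time, but with $n\log^2n\cdot\poly(K/\epsilon)$ samples (Theorem~\ref{thm:main}, Part~3).
\end{remark}

\begin{remark}[Sample complexity and running time]
In Theorem~\ref{thm:informal}, the exponents of $K$ in the sample size and of $n$ in the running time are $O(d^2/c)$. We have not optimized them, and they are larger than those of \cite{ZS23}. Our hypotheses are not PTFs.
\end{remark}

\begin{remark}[Beyond Gaussians and PTFs]
The underlying mistake bound, Theorem~\ref{thm:mistake}, asks only that the relevant attributes be bounded martingale differences, and it allows arbitrary labels. It has the form of the hinge-loss bound for Winnow, except that the cost of the outliers scales with the $\ell_2$-norm of the coefficients instead of the $\ell_1$-norm.
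\end{remark}

\subsection{Overview of main techniques}\label{subsec:techniques}

We first encode each attribute by bits, so that an instance becomes $z\in\{-1,1\}^m$. The relevant bits, which form an unknown set $S$, are unbiased given the past. Think of a linear target $w\cdot z$ with $\norm{w}_2=1$.

\medskip\noindent
{\bfseries 1) Algorithmic result: moment bounds can be enforced by overwriting entries.}
We scan $z$ from left to right and output a repaired vector $\phi$. Before reading $z_j$, we decide whether to keep it or to overwrite it. The decision ensures that, averaged over the rounds, $\phi_j$ is almost uncorrelated with all low-degree monomials in the earlier outputs. This is possible for every input stream. As a result, sparse polynomials of $\phi$ obey the moment bounds of a martingale, outliers included, so an $\eta$ fraction of the rounds contributes little to the hinge loss. We never have to decide whether a correlation comes from outliers or from irrelevant attributes.

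\medskip\noindent
{\bfseries 2) Structural result: a witness shows that relevant entries are rarely overwritten.}
Overwriting everything would also enforce the moment bounds. Even overwriting each relevant bit with probability $\eta$ could shift $w\cdot z$ by $\eta\sqrt{|S|}$. We need the vector of overwriting probabilities on $S$ to be small in $\ell_2$-norm, without knowing $S$. To this end the rule also outputs a \emph{witness} $\psi_j=s_jz_j-o_j$, where $o_j$ indicates an overwrite and $s_j$ is fixed before $z_j$ is read. The witnesses are decorrelated in the same way as $\phi$. Hence $M=\sum_{j\in S}|w_j|\psi_j$ has mean near zero and bounded moments on the corrupted stream, and so its mean over the uncorrupted rounds is small. On those rounds the terms $s_jz_j$ average out. What remains of $-M$ is $\sum_j|w_j|o_j$, which bounds $\frac12|w\cdot z-w\cdot\phi|$.

For higher degrees we replace $|w_j|$ by a polynomial that majorizes the conditional influence of bit $j$. Two stopping times control the samples that the adversary removed, on which no moment bound is enforced (Proposition~\ref{prop:stable}).

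\medskip\noindent
{\bfseries 3) Added noise removes the irrelevant attributes from the Chow vector.}
After the repair, an irrelevant bit is uncorrelated with low-degree polynomials of the relevant bits, but it may still correlate with the label. Under Assumption~\ref{as:indep}, adding Gaussian noise to all attributes makes the conditional mean of the label almost a low-degree polynomial, so these correlations nearly vanish.

\subsection{Related works}

Distribution-free and margin-based algorithms for malicious noise \cite{KL93,Ser03,LS11} need no assumption on the irrelevant attributes, but their tolerance decays with the dimension or with the worst-case margin. Dimension-independent guarantees are known for PTFs and other geometric concepts \cite{DKS18,DKKLZ24,KSTV25}, for sparse estimation \cite{BDLS17,DKKPS19}, and for sparse classification \cite{SZ21,ZS23,ZS25}. All of them assume concentration in every direction, or in every sparse direction, and then remove or reweight whole samples.

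Several of our ingredients are borrowed. Choosing an action so that a weighted family of tests cannot gain is the principle of defensive forecasting \cite{VTS05,FP26} and of online multicalibration \cite{GJNPR22}; see \cite{HKRR18} for the offline notion. Our predictor is Balanced Winnow, in the form of \cite{GLS01}. Coupling two distributions one coordinate at a time, with an $\ell_2$ bound on the disagreement probabilities, is the idea of Marton's transportation inequality \cite{Mar96}; a related algorithmic use of sequential tampering is \cite{EMM20}. Lemma~\ref{lem:burkholder} is an approximate form of a martingale inequality in \cite{Rio09}. Subsampling against an adversary that sees the whole sample is studied in general in \cite{BV25}. Hard thresholding an empirical Chow vector in the Hermite basis follows \cite{ZS23}. What is new here, to our knowledge, is the repair rule with its witness, and the proof that it spares an unknown set of coordinates.

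\subsection{Roadmap}

Section~\ref{sec:setup} sets up notation and the encoding. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:guarantee} analyzes them, and Section~\ref{sec:con} concludes. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:setup}

{\bfseries Vectors and random variables.}
We write $z_{<j}$ for $(z_1,\dots,z_{j-1})$, similarly $z_{\le j}$, $z_{>j}$ and $z_{\ge j}$, and $z^U:=\prod_{j\in U}z_j$. For a random variable, $\norm{X}_{L^r}:=(\E|X|^r)^{1/r}$. We often use H\"older's inequality in the form $\E[|X|\ind_{\calE}]\le\norm{X}_{L^r}\Pr(\calE)^{1-1/r}$. Running times count operations on real numbers.

\medskip\noindent
{\bfseries Polynomials.}
For a polynomial $q$, $\norm q_1$ and $\norm q_2$ are the norms of its vector of monomial coefficients. We have $\norm{qq'}_1\le\norm q_1\norm{q'}_1$. If $q$ has degree at most $d$ and at most $k$ variables, then $\norm q_1\le(k+1)^{d/2}\norm q_2$. Let $\He_\alpha$, $\alpha\in\mathbb N^n$, be the orthonormal Hermite polynomials. The degree-$d$ \emph{Chow vector} $\chi$ of $f^*$ has entries $\chi_\alpha=\E_{x\sim\mathcal N(0,I)}[f^*(x)\He_\alpha(x)]$ for $|\alpha|\le d$. An entry vanishes unless $\alpha$ is supported in $\Lambda$, so at most $(K+1)^d$ entries are non-zero.

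\begin{fact}[\cite{CW01}]\label{fact:cw}
If $p$ has degree at most $d$ and $\E[p(x)^2]=1$ for $x\sim\mathcal N(0,I)$, then $\Pr(|p(x)|\le\tau)\le C_0d\tau^{1/d}$ for all $\tau>0$, where $C_0$ is an absolute constant.
\end{fact}

\noindent
{\bfseries Streams.}
Most of the analysis takes place in the following setting.

\begin{definition}[Stream]\label{def:stream}
An \emph{$(S,\eta)$-stream}, for $S\subset[m]$, consists of clean samples $(z_t,y_t)$ and observed samples $(z'_t,y'_t)$ in $[-1,1]^m\times\{-1,1\}$, $t\in[T]$, and a filtration $\F_{t,0}\subset\dots\subset\F_{t,m}\subset\F_{t+1,0}$, such that:
\begin{enumerate}[nosep]
\item $z_{t,j}$ is $\F_{t,j}$-measurable, and $y_t,z'_t,y'_t$ are $\F_{t+1,0}$-measurable;
\item $\E[z_{t,j}\mid\F_{t,j-1}]=0$ for all $j\in S$;
\item the expected number of rounds with $(z'_t,y'_t)\ne(z_t,y_t)$ is at most $\eta T$.
\end{enumerate}
\end{definition}

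\noindent
{\bfseries Encoding.}
Fix an integer $L\ge d$. To encode $x\in\R$, let $b$ be the $\Phi(x)$-quantile of $\mathrm{Bin}(L,\frac12)$, where $\Phi$ is the Gaussian distribution function. Output a string of $b$ ones and $L-b$ minus ones, shuffled by a fresh uniform permutation. If $x\sim\mathcal N(0,1)$, the output is uniform on $\{-1,1\}^L$. We encode an instance attribute by attribute, as $z=(z^{(1)},\dots,z^{(n)})\in\{-1,1\}^m$ with $m=nL$.

In Definition~\ref{def:model}, let $z_t$ and $z'_t$ encode $x_t$ and $x'_t$ with the same permutations. Let $\F_{t,j}$ be generated by the earlier rounds and the first $j$ bits of $z_t$. The block of a relevant attribute is uniform and independent of the earlier rounds and blocks. We therefore obtain an $(S,\eta)$-stream, where $S$ consists of the at most $KL$ bits of the relevant attributes.

Let $\Kr_i(v)=\binom Li^{-1/2}\sum_{|U|=i}v^U$ for $v\in\R^L$. For $p=\sum_\alpha p_\alpha\He_\alpha$ of degree at most $d$, define $\tilde p(z):=\sum_\alpha p_\alpha\prod_j\Kr_{\alpha_j}(z^{(j)})$. This polynomial is multilinear and has degree at most $d$. The map $p\mapsto\tilde p$ is a linear isometry: $\norm{\tilde p}_2^2=\sum_\alpha p_\alpha^2$. We prove the next lemma in Appendix~\ref{app:aux}.

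\begin{lemma}\label{lem:encode}
If $z$ encodes $x\sim\mathcal N(0,I)$, then $\norm{p(x)-\tilde p(z)}_{L^2}\le C L^{-1/16}\norm{\tilde p}_2$, where $C$ depends only on $d$.
\end{lemma}

\noindent
{\bfseries Reserved symbols.}
Throughout, $n\ge2$, $r\ge4$ is an even integer, $\eta\in(0,1]$ is an upper bound on the noise rate, and $k\ge1$ is an upper bound on $|S|$. We set
\begin{equation}\label{eq:params}
\ell=2rd,\qquad\lambda=\sqrt{2\log\big(4(2m)^\ell\big)/T},\qquad\kappa=(3r)^{d/2},\qquad\theta=\eta^{-1/r}.
\end{equation}
We always assume that $T$ is large enough for
\begin{equation}\label{eq:T}
\lambda\le\eta\,(k+1)^{-3rd},\qquad\text{that is,}\qquad T\ge2\eta^{-2}(k+1)^{6rd}\log\big(4(2m)^\ell\big).
\end{equation}
The letter $C$ denotes constants that depend only on $d$ and $r$ and may change from line to line.

\section{Main Algorithms}\label{sec:alg}

Let $\mathcal M_j$ be the set of monomials of degree at most $\ell$, including $1$, in the variables $(\phi_i,\psi_i)_{i<j}$. It has at most $(2m)^\ell$ members. Algorithm~\ref{alg:main} keeps running correlations of $\phi_j$ and $\psi_j$ with these monomials, and Algorithm~\ref{alg:repair} uses them to repair the next instance. Each round takes $(2m)^{O(\ell)}$ time. Neither algorithm needs to know $S$ or a margin.

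\begin{algorithm}[t]
\caption{Main Algorithm: Winnow on Repaired Instances}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Degree $d$, even integer $r\geq4$, horizon $T$; $\ell$ and $\lambda$ as in \eqref{eq:params}.
\STATE Set $a_{j,u},b_{j,u}\gets0$ for $j\in[m]$, $u\in\mathcal M_j$, and $c_U\gets0$ for $U\subset[m]$, $|U|\le d$.
\FOR{$t=1$ to $T$}
\STATE Receive $z'_t$ and let $(\phi'_t,\psi'_t)\gets\repair(z'_t,a,b)$.
\STATE Predict $\hat y_t\gets\sign\big(\sum_U\sinh(\lambda c_U)\,(\phi'_t)^U\big)$ and receive $y'_t$.
\STATE {\bfseries if} $\hat y_t\ne y'_t$ {\bfseries then} $c_U\gets c_U+y'_t(\phi'_t)^U$ for all $U$.
\STATE $a_{j,u}\gets a_{j,u}+u(\phi'_t,\psi'_t)\,\phi'_{t,j}$ and $b_{j,u}\gets b_{j,u}+u(\phi'_t,\psi'_t)\,\psi'_{t,j}$ for all $j,u$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\repair(z,a,b)$}\label{alg:repair}
\begin{algorithmic}[1]
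\FOR{$j=1$ to $m$}
\STATE $A_j\gets\sum_{u\in\mathcal M_j}\sinh(\lambda a_{j,u})\,u(\phi,\psi)$ and $B_j\gets\sum_{u\in\mathcal M_j}\sinh(\lambda b_{j,u})\,u(\phi,\psi)$.
\IF{$|A_j|\le|B_j|$}
\STATE \emph{Keep:} $o_j\gets0$, $s_j\gets-A_j/B_j$ (with $0/0=0$), $\phi_j\gets z_j$.
\ELSE
\STATE \emph{Overwrite:} $o_j\gets1$, $s_j\gets0$, $\phi_j\gets-\sign(A_j)$.
\ENDIF
\STATE $\psi_j\gets s_jz_j-o_j$.
\ENDFOR
\RETURN $(\phi,\psi)$.
\end{algorithmic}
\end{algorithm}

\subsection{Repair}

All outputs of $\repair$ lie in $[-1,1]$, and $\phi$ is Boolean if $z$ is. The values $o_j$ and $s_j$ depend only on the counters and on $z_{<j}$. The rule is designed so that, whatever $z_j$ is,
\begin{equation}\label{eq:rule}
A_j\phi_j+B_j\psi_j\le0.
\end{equation}
Indeed, the left side is $(A_j+B_js_j)z_j=0$ when we keep, and $-|A_j|-B_j<0$ when we overwrite. By a standard potential argument, such an inequality keeps the counters small.

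\begin{lemma}\label{lem:potential}
Let $g_1,\dots,g_T\in[-1,1]^I$ with $|I|\le2(2m)^\ell$, and let $v_t=g_1+\dots+g_t$. If $\sum_i\sinh(\lambda v_{t-1,i})\,g_{t,i}\le0$ for every $t$, then $\norm{v_T}_\infty\le\lambda T$.
\end{lemma}
\begin{proof}
For $|g|\le1$, convexity gives $\cosh(\lambda v+\lambda g)\le\cosh\lambda\cosh(\lambda v)+g\sinh\lambda\sinh(\lambda v)$. So $\sum_i\cosh(\lambda v_{t,i})$ grows by a factor of at most $\cosh\lambda\le e^{\lambda^2/2}$ per round. Thus $e^{\lambda\norm{v_T}_\infty}\le2|I|e^{\lambda^2T/2}\le e^{\lambda^2T}$.
\end{proof}

\subsection{Prediction}

Let $e_t$ indicate a mistake in round $t$. On a mistake, $y'_t\sum_U\sinh(\lambda c_U)(\phi'_t)^U\le0$. Lemma~\ref{lem:potential} therefore shows that $|c_U|\le\lambda T$ at the end. Hence, for every multilinear $p$ of degree at most $d$,
\begin{equation}\label{eq:winnow}
\frac1T\sum_{t}e_t\,y'_t\,p(\phi'_t)\le\lambda\norm p_1.
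\end{equation}
If some $p$ has a good margin on most repaired samples, there can only be few mistakes. It remains to show that the repair preserves the margin of the target.

\section{Performance Guarantees}\label{sec:guarantee}

The analysis rests on one deterministic property of the repaired stream.

\begin{definition}[Calibration]\label{def:calibrated}
A random pair $(\phi',\psi')\in[-1,1]^m\times[-1,1]^m$ is \emph{calibrated} if, for every $j$ and every polynomial $q$ of degree at most $\ell$ in $(\phi'_i,\psi'_i)_{i<j}$,
\[
|\E[q\cdot\phi'_j]|\le\lambda\norm q_1\qquad\text{and}\qquad|\E[q\cdot\psi'_j]|\le\lambda\norm q_1.
\]
\end{definition}

\begin{proposition}\label{prop:calibrated}
For every input sequence, $(\phi'_t,\psi'_t)$ is calibrated when $t$ is uniform on $[T]$.
\end{proposition}
\begin{proof}
Fix $j$. By \eqref{eq:rule}, the increments of the counters $(a_{j,u},b_{j,u})_u$ satisfy the hypothesis of Lemma~\ref{lem:potential}. This proves the claim for monomials $q$, and linearity gives the rest.
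\end{proof}

Now run Algorithm~\ref{alg:main} on an $(S,\eta)$-stream, draw $t$ uniformly and independently of the run, and drop the subscript $t$. Then $(\phi',\psi')$ is calibrated, since calibration is preserved by mixtures. Let $\phi,\psi,s,o$ be the values that $\repair$ \emph{would} compute on the clean instance $z$, with the counters at the start of round $t$. The round is uncorrupted with probability at least $1-\eta$, and then $(\phi,\psi,y)=(\phi',\psi',y')$. Write $\F_j$ for the information in $t$ and $\F_{t,j}$. Then $\phi_j$ is $\F_j$-measurable, $o_j$ and $s_j$ are $\F_{j-1}$-measurable, and $\E[z_j\mid\F_{j-1}]=0$ for $j\in S$.

\subsection{Analysis of \repair}

We first show that calibration implies dimension-free moment bounds. The following lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:burkholder}
Let $h\ge2$ be even, and let $X_i=X_{i-1}+\Delta_i$, $i\in[k]$, be bounded random variables with $|X_0|\le1$ and $\E[X_{i-1}^{h-1}\Delta_i]\le\frac1{2k}$. Then $\norm{X_k}_{L^h}^2\le3+h\sum_i\norm{\Delta_i}_{L^h}^2$.
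\end{lemma}

\begin{lemma}\label{lem:moments}
Let $q$ be a multilinear polynomial of degree at most $d$ in at most $k$ of the $m$ coordinates.
\begin{enumerate}[nosep]
\item For every calibrated pair, $\norm{q(\phi')}_{L^{2r}}\le\kappa\norm q_2$.
\item If the variables of $q$ lie in $S$, then $\norm{q(z)}_{L^{2r}}\le\kappa\norm q_2$.
\item If they lie in $S\cap(j,m]$, then $\E[q(z)^2\mid\F_j]\le\norm q_2^2$. Here the coefficients may be $\F_j$-measurable.
\end{enumerate}
\end{lemma}
\begin{proof}
Group the monomials by their last variable: $q(v)=q_0+\sum_iq_i(v_{<i})v_i$. Each $q_i$ has smaller degree than $q$, and $q_0^2+\sum_i\norm{q_i}_2^2=\norm q_2^2$.

For Part~1 we show by induction that $\norm{q(\phi')}_{L^{2r}}^2\le(3r)^e\norm q_2^2$ when the degree is at most $e\le d$. This is clear for $e=0$. Let $\norm q_2=1$, and let $X$ be the partial sum that precedes the term $q_i\phi'_i$. The polynomial $X^{2r-1}q_i$ has degree at most $\ell$ and $\ell_1$-norm at most $(k+1)^{rd}$. Calibration and \eqref{eq:T} give $\E[X^{2r-1}q_i\phi'_i]\le\frac1{2k}$. Lemma~\ref{lem:burkholder}, the induction hypothesis and $|\phi'_i|\le1$ now yield $\norm{q(\phi')}_{L^{2r}}^2\le3+2r(3r)^{e-1}\le(3r)^e$.

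Part~2 has the same proof, with $\E[X^{2r-1}q_iz_i]=0$. In Part~3 the terms are orthogonal given $\F_j$, so $\E[q^2\mid\F_j]\le q_0^2+\sum_i\E[q_i^2\mid\F_j]$, and we induct on the degree.
\end{proof}

The next proposition is the heart of the paper. It says that the repair barely changes any function of the relevant coordinates whose conditional influences are bounded in $\ell_2$.

\begin{proposition}\label{prop:stable}
Let $F:[-1,1]^m\to\R$ be continuous and depend only on the coordinates in $S$, and let $\Gamma>0$. For each $j\in S$, let $G_j$ be a non-negative polynomial of degree at most $2d-2$ in the coordinates before $j$. Assume that
\begin{enumerate}[nosep,label=(\alph*)]
\item $\E\big[\,|F(\phi_{<j},z_{\ge j})-F(\phi_{\le j},z_{>j})|\;\big|\;\F_j\big]\le o_jG_j(\phi)$ for all $j\in S$;
\item $\sum_{j\in S}\norm{G_j(\phi')}_{L^r}^2\le\Gamma^2$, and $\norm{G_j}_1\le(k+1)^d\,\Gamma$ for all $j\in S$.
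\end{enumerate}
Then there is an event $\calE$ with $\Pr(\calE^c)\le6r\eta$ and $\E\big[|F(z)-F(\phi')|\,\ind_\calE\big]\le6r\,\Gamma\eta^{1-2/r}$.
\end{proposition}
\begin{proof}
By scaling, assume $\Gamma=1$. All sums below run over $S$.

\emph{Step 1: the witnesses on the observed stream.}
Let $M=\sum_jG_j(\phi')\psi'_j$. Its partial sums are polynomials of degree less than $2d$ and $\ell_1$-norm at most $(k+1)^{d+1}$. Calibration and \eqref{eq:T} give $|\E M|\le\eta$. If $X$ is the partial sum before index $j$, they also give $\E[X^{r-1}G_j\psi'_j]\le\lambda(k+1)^{(d+1)r}\le\frac1{2k}$. By Lemma~\ref{lem:burkholder} and (b), $\norm M_{L^r}\le\sqrt{3+r}\le r$.

\emph{Step 2: the martingale part on the clean stream.}
Define the $\F_{j-1}$-measurable quantities
\[
V_j=\sum_{i\le j}G_i(\phi)^2,\qquad R_j=\sum_{i\le j}o_iG_i(\phi),
\]
and let $N=\sum_j\ind_{\{V_j\le\theta^2\}}G_j(\phi)s_jz_j$. The coefficient of $z_j$ in $N$ is $\F_{j-1}$-measurable, and the squares of these coefficients always sum to at most $\theta^2$. Hence $\E N=0$, and the exponential supermartingale of Azuma and Hoeffding gives $\E e^{\pm N/\theta}\le e^{1/2}$. It follows that $\E|N/\theta|^r\le4\,r!\le r^r$, so $\norm N_{L^r}\le r\theta$.

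\emph{Step 3: few overwrites.}
Let $\calE_0$ be the event that the round is uncorrupted and $V_m\le\theta^2$. By (b), $\sum_jG_j(\phi')^2$ has $L^{r/2}$-norm at most $1$, so it exceeds $\theta^2$ with probability at most $\theta^{-r}=\eta$. Thus $\Pr(\calE_0^c)\le2\eta$. On $\calE_0$, the identity $\psi_j=s_jz_j-o_j$ gives $R_m=N-M$. Therefore
\begin{equation}\label{eq:R}
\E[R_m\ind_{\calE_0}]=\E[N-M]-\E[(N-M)\ind_{\calE_0^c}]\le\eta+(2\eta)^{1-1/r}\cdot2r\theta\le5r\eta\theta^2.
\end{equation}
Let $\calE=\calE_0\cap\{R_m\le\theta^2\}$. By Markov's inequality, $\Pr(\calE^c)\le(5r+2)\eta\le6r\eta$.

\emph{Step 4: a hybrid argument.}
On $\calE$ we have $\phi'=\phi$ and $R_j\le\theta^2$ for all $j$. Telescoping gives
\[
|F(z)-F(\phi')|\,\ind_\calE\le\sum_j\ind_{\{R_j\le\theta^2\}}\,|F(\phi_{<j},z_{\ge j})-F(\phi_{\le j},z_{>j})|.
\]
By (a), the expectation of the right side is at most
\[
\E\sum_j\ind_{\{R_j\le\theta^2\}}o_jG_j(\phi)\le\E\min\{R_m,\theta^2\}\le\E[R_m\ind_{\calE_0}]+2\eta\theta^2.
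\]
By \eqref{eq:R}, this is at most $6r\eta\theta^2=6r\eta^{1-2/r}$.
\end{proof}

\begin{theorem}\label{thm:preserve}
For every multilinear polynomial $p$ of degree at most $d$ in the coordinates $S$,
\[
\E|p(z)-p(\phi')|\le C\eta^{1-2/r}\norm p_2.
\]
\end{theorem}
\begin{proof}
Let $\norm p_2=1$ and $\sigma_j=\norm{\partial_jp}_2$, so that $\sigma_j\le1$ and $\sum_j\sigma_j^2\le d$. Write $\partial_jp(v)=\sum_Uq_{j,U}(v_{<j})\,v^U$, with $U$ ranging over the subsets of $S\cap(j,m]$. Then $\sum_U\norm{q_{j,U}}_2^2=\sigma_j^2$. Set $G_j=0$ if $\sigma_j=0$, and otherwise
\[
Q_j=\sum_Uq_{j,U}^2,\qquad G_j=\kappa\sigma_j+\frac{Q_j}{\kappa\sigma_j}\ge2\sqrt{Q_j}.
\]
The difference in condition (a) of Proposition~\ref{prop:stable} equals $|z_j-\phi_j|\cdot|\partial_jp(\phi_{<j},z_{>j})|$. The first factor is at most $2o_j$. By Part~3 of Lemma~\ref{lem:moments}, the second has conditional mean at most $\sqrt{Q_j(\phi)}$. So (a) holds.

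By Part~1, $\norm{Q_j(\phi')}_{L^r}\le\kappa^2\sigma_j^2$, and hence $\norm{G_j(\phi')}_{L^r}\le2\kappa\sigma_j$. Also $\norm{Q_j}_1\le(k+1)^d\sigma_j^2$. So (b) holds with $\Gamma=2\kappa\sqrt d$, and the proposition bounds the contribution of $\calE$. By Parts~1 and~2 and H\"older's inequality, $\calE^c$ contributes at most $2\kappa(6r\eta)^{1-1/r}$.
\end{proof}

\subsection{Analysis of prediction}

\begin{theorem}[Mistake bound]\label{thm:mistake}
Run Algorithm~\ref{alg:main} on an $(S,\eta)$-stream with $|S|\le k$ and $T$ as in \eqref{eq:T}. Let $p$ be a multilinear polynomial of degree at most $d$ in the coordinates $S$ with $\norm p_2\le1$, and let $\tau>0$. Then the expected fraction of mistakes is at most
\[
\frac1T\sum_{t=1}^T\E\Big(1-\frac{y_t\,p(z_t)}\tau\Big)_++\frac{C\eta^{1-2/r}}\tau,
\]
where $C$ depends only on $d$ and $r$.
\end{theorem}
\begin{proof}
The mistake indicator satisfies $e\le(1-y'p(\phi')/\tau)_++e\,y'p(\phi')/\tau$. By \eqref{eq:winnow} and \eqref{eq:T}, the last term has mean at most $\eta/\tau$. For the first term, Theorem~\ref{thm:preserve} and Part~2 of Lemma~\ref{lem:moments} give
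\[
\E|y'p(\phi')-y\,p(z)|\le\E|p(\phi')-p(z)|+2\,\E\big[|p(z)|\ind_{\{y'\ne y\}}\big]\le C\eta^{1-2/r}.\qedhere
\]
\end{proof}

\subsection{Main results}

We return to Definition~\ref{def:model}. Encode with $L\ge\max\{d,\eta^{-32}\}$, so that $m=nL$ and $k=KL$. Let $p$ be a polynomial of degree at most $d$ in $x_\Lambda$ whose Gaussian $L^2$-norm is at most $1$. Theorem~\ref{thm:mistake} for $\tilde p$, together with Lemma~\ref{lem:encode}, bounds the expected fraction of mistakes by
\begin{equation}\label{eq:gauss}
\E_{x\sim\mathcal N(0,I)}\Big(1-\frac{f^*(x)\,p(x)}\tau\Big)_++\frac{C\eta^{1-2/r}}\tau.
\end{equation}
This holds for every $f^*$. With $\tau=1$, it covers any concept that is close to its degree-$d$ Hermite truncation. For PTFs it gives our main theorem.

\begin{theorem}[Learning sparse PTFs]\label{thm:main}
For every $d\ge1$ and $c\in(0,1]$ there is $c_0>0$ such that the following holds for all $\epsilon\in(0,\frac12)$, $f^*\in\calH_{d,K}$ and $\eta\le\eta_0:=c_0\,\epsilon^{d+1+c}$. The polynomials below depend only on $d$ and $c$.
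\begin{enumerate}
\item In the model of Definition~\ref{def:model}, with $T\ge\poly(K/\epsilon)\log n$, Algorithm~\ref{alg:main} on the encoded instances makes at most $\epsilon T$ mistakes in expectation and takes $\poly(n/\epsilon)$ time per round.
\item Under Assumption~\ref{as:causal} and sequential nasty noise, an algorithm draws $\poly(K/\epsilon)\log n\log\frac2\delta$ samples, runs in $\poly(n/\epsilon)\log\frac2\delta$ time, and outputs $h$ with $\err(h)\le\epsilon$ with probability at least $1-\delta$.
\item Under Assumption~\ref{as:causal}, suppose instead that the adversary sees the entire clean sample and then replaces an $\eta$ fraction of it. An algorithm draws $n\log^2n\cdot\poly(K/\epsilon)$ samples, runs in $\poly(n/\epsilon)$ time, and outputs $h$ with $\E[\err(h)]\le\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Part 1]
Write $f^*=\sign(p)$ with $\E[p^2]=1$, and let $\tau=(\epsilon/(2C_0d))^d$. By Fact~\ref{fact:cw}, the first term of \eqref{eq:gauss} is at most $\epsilon/2$. Let $r$ be the smallest even integer with $r\ge2(d+2)/c$. Then $(d+1+c)(1-2/r)\ge d+1$, so $C\eta_0^{1-2/r}/\tau\le\epsilon/2$ for a small enough $c_0\le1$. Use $\eta_0$ as the bound on the noise rate, and take $L=\max\{d,\lceil\eta_0^{-32}\rceil\}$. Then \eqref{eq:T} holds for $T\ge\poly(K/\epsilon)\log n$.
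\end{proof}

Parts~2 and~3 are proved in Appendix~\ref{app:pac}, and the next theorem in Appendix~\ref{app:indep}.

\begin{theorem}[Chow vectors and halfspaces]\label{thm:indep}
Fix $d\ge1$ and $c\in(0,1)$. Suppose that Assumption~\ref{as:indep} holds and that the sequential nasty noise has rate at most a known $\eta\in(0,\frac12)$. Each of the following can be computed from $\poly(K/\eta)\log n$ samples in $\poly(n/\eta)$ time:
\begin{enumerate}[nosep]
\item for arbitrary $f^*$, a $(K+1)^d$-sparse vector $\hat\chi$ with $\E\norm{\hat\chi-\chi}_2\le O(\eta^{1-c})$;
\item for $f^*(x)=\sign(w\cdot x)$, a hypothesis $h$ with $\E[\err(h)]\le O(\eta^{1-c})$.
\end{enumerate}
The polynomials and implied constants depend only on $d$ and $c$.
\end{theorem}

\section{Conclusion}\label{sec:con}

A sparse PTF of fresh Gaussian attributes can be learned attribute-efficiently, with dimension-independent noise tolerance, even if an adversary without look-ahead writes all the other attributes. The moment bounds that robust learners usually assume can be manufactured, at little cost to the attributes that matter. Two questions remain open in this model. Can the tolerance for $d\ge2$ be made nearly linear in $\epsilon$? And do $\poly(K,\log n)$ samples suffice when the outliers may depend on the entire sample?

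\appendix

\section{Omitted Proofs from Section~\ref{sec:setup} and Section~\ref{sec:guarantee}}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:encode}}
\begin{proof}
Consider first one attribute $x$ with encoding $v$, and let $\bar v=L^{-1/2}\sum_iv_i$. The pair $(x,\bar v)$ is the quantile coupling, so $\E|x-\bar v|$ is the $L^1$ distance between the two distribution functions. By the mean central limit theorem for Rademacher sums \cite{Gol10}, this distance is $O(L^{-1/2})$. The moments of $\bar v$ are bounded uniformly in $L$. Hence $\E|x-\bar v|^4\le(\E|x-\bar v|\cdot\E|x-\bar v|^7)^{1/2}=O(L^{-1/4})$.

On $\{-1,1\}^L$, expanding the product gives
\[
\bar v\,\Kr_i=\sqrt{(i+1)(1-i/L)}\;\Kr_{i+1}+\sqrt{i\,(1-(i-1)/L)}\;\Kr_{i-1},
\]
while $x\He_i=\sqrt{i+1}\,\He_{i+1}+\sqrt i\,\He_{i-1}$. So for $i\le d$, $\Kr_i$ is a polynomial in $\bar v$ whose coefficients are within $C/L$ of those of $\He_i$. With the Cauchy--Schwarz inequality, this gives $\norm{\He_i(x)-\Kr_i(v)}_{L^2}\le C\norm{x-\bar v}_{L^4}+C/L\le CL^{-1/16}$.

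For several attributes, let $Y_\alpha=\He_\alpha(x)-\widetilde{\He}_\alpha(z)$. Replace the at most $d$ independent factors, each of norm $1$, one at a time; this gives $\norm{Y_\alpha}_{L^2}\le CL^{-1/16}$. If attribute $j$ is in the support of $\alpha$ but not in that of $\beta$, integrating over $(x_j,z^{(j)})$ shows that $\E[Y_\alpha Y_\beta]=0$. At most $2^d$ multi-indices of degree at most $d$ share a support. Therefore $\norm{\sum_\alpha p_\alpha Y_\alpha}_{L^2}^2\le2^d\sum_\alpha p_\alpha^2\norm{Y_\alpha}_{L^2}^2\le CL^{-1/8}\norm{\tilde p}_2^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:burkholder}}
\begin{proof}
All norms here are in $L^h$. We use the smoothness inequality
\[
\norm{X+\Delta}^2\le\norm X^2+2\norm X^{2-h}\,\E[X^{h-1}\Delta]+(h-1)\norm\Delta^2\qquad(X\ne0).
\]
It is immediate if $X$ is a multiple of $\Delta$. Otherwise it follows from Taylor's theorem, because the second derivative of $u\mapsto\norm{X+u\Delta}^2$ is at most $2(h-1)\norm{X+u\Delta}^{2-h}\,\E[(X+u\Delta)^{h-2}\Delta^2]\le2(h-1)\norm\Delta^2$.

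Let $i_0$ be the last index with $\norm{X_{i_0}}\le1$. If $i_0=k$ we are done. Otherwise $\norm{X_{i_0+1}}^2\le2+2\norm{\Delta_{i_0+1}}^2$. For $i>i_0+1$ we have $\norm{X_{i-1}}>1$, so $\norm{X_i}^2\le\norm{X_{i-1}}^2+\frac1k+(h-1)\norm{\Delta_i}^2$. Summing these bounds proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}, Parts 2 and 3}\label{app:pac}

We keep $r,\tau,L$ from Part~1 and take the smallest $T$ allowed by \eqref{eq:T} with $\eta_0$. We obtain error $O(\epsilon)$; rescaling $\epsilon$ gives the theorem.

Let $h_t$ be the classifier that encodes $x$, repairs it, and predicts, using the counters at the start of round $t$. Its permutations are drawn independently and then fixed. Let $\bar e=\frac1T\sum_t\err(h_t)$. Consider any stream in which each clean sample is the encoding of a labeled draw from $D$ that is independent of the past, and let $\bar\eta$ be the expected fraction of corrupted rounds. Then $\E[\err(h_t)]$ is the probability that the algorithm would err on $(z_t,y_t)$. So $\E\bar e$ exceeds the expected fraction of mistakes by at most $\bar\eta$. The conditions on $L$ and $T$ remain true when $\eta_0$ is increased, so \eqref{eq:gauss} applies with $\max\{\eta_0,\bar\eta\}$. Since $\eta_0\le\epsilon$,
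\begin{equation}\label{eq:batch}
\E\bar e\le\frac\epsilon2+\frac\epsilon2\cdot\frac{\max\{\eta_0,\bar\eta\}}{\eta_0}+\bar\eta\le\epsilon+\frac{2\epsilon\bar\eta}{\eta_0}.
\end{equation}
Recall also that the error of a majority vote is at most twice the average error of the voters.

\begin{proof}[Proof of Part 2]
Make $J=\lceil5\eta_0^{-2}\log\frac1\delta\rceil$ consecutive runs, each from scratch, and output the majority vote of all $JT$ classifiers. Let $\bar e_i$ be the average error in run $i$, and $\eta_i$ its fraction of corrupted rounds. By \eqref{eq:batch}, given the earlier runs, $\bar e_i-2\epsilon\eta_i/\eta_0$ has mean at most $\epsilon$. It lies in a fixed interval of length $3\epsilon/\eta_0$. By the Azuma--Hoeffding inequality, its average over $i$ exceeds $2\epsilon$ with probability at most $\exp(-2J\eta_0^2/9)\le\delta$. The $\eta_i$ average to at most $\eta_0$. So with probability at least $1-\delta$ the $\bar e_i$ average to at most $4\epsilon$, and the vote has error at most $8\epsilon$.
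\end{proof}

\begin{proof}[Proof of Part 3]
Draw $N=\lceil T^2(m+1)/\eta_0^2\rceil$ samples and encode each of them once. Let $Z_i,Z'_i\in\{-1,1\}^{m+1}$ be the clean and the corrupted labeled samples, encoded with the same permutations. Draw $I_1,\dots,I_T$ independently and uniformly from $[N]$, run Algorithm~\ref{alg:main} on $Z'_{I_1},\dots,Z'_{I_T}$, and output the majority vote.

The history $H_t=(Z_{I_s},Z'_{I_s})_{s<t}$ has entropy at most $2T(m+1)$. The $Z_i$ are independent, and $I_t$ is independent of them and of $H_t$. Hence the mutual information satisfies
\[
\mathrm I(H_t;Z_{I_t})\le\frac1N\sum_{i=1}^N\mathrm I(H_t;Z_i)\le\frac1N\,\mathrm I(H_t;Z_1,\dots,Z_N)\le\frac{2T(m+1)}N.
\]
Define an ideal process as follows. Each clean sample is drawn from the law of $Z_1$, independently of the history. The observed sample is then drawn from its conditional law in the real process, given the history and the clean sample; it is left unchanged if that condition has probability zero. By the chain rule, the Kullback--Leibler divergence of the real process from the ideal one is $\sum_t\mathrm I(H_t;Z_{I_t})\le2\eta_0^2$. By Pinsker's inequality, their total variation distance is at most $\eta_0$. So the ideal process is a stream with $\bar\eta\le2\eta_0$, and \eqref{eq:batch} gives $\E\bar e\le5\epsilon$ for it. In the real process $\E\bar e\le6\epsilon$, and the vote has expected error at most $12\epsilon$.
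\end{proof}

\section{Proof of Theorem~\ref{thm:indep}}\label{app:indep}

In this section, constants depend only on $d$ and $c$.

\subsection{Chow vector estimation}
\begin{proof}[Proof of Part 1]
Let $K'=(K+1)^d$, $\rho=\eta^{c/(2d)}$ and $d'=\lceil2d/c\rceil$, so that $\rho^{d'}\le\eta$. Fix an even $r\ge6/c$. We use Algorithm~\ref{alg:main} and its analysis with $d'$ in place of $d$, with $L=\max\{d',\lceil\eta^{-32}\rceil\}$, and with $k=(K+2dK')L$. Before encoding an instance $x$, we replace it by $\bar x=\rho x+\sqrt{1-\rho^2}\,\xi$, with a fresh $\xi\sim\mathcal N(0,I)$. The law of $\bar x$ again satisfies Assumption~\ref{as:indep}. Using the same $\xi$ for the clean and the observed instance, we obtain an $(S,\eta)$-stream. Compute
\[
g_\alpha=\frac1T\sum_ty'_t\,\widetilde{\He}_\alpha(\phi'_t),\qquad|\alpha|\le d.
\]
Let $\hat g$ keep the $K'$ entries of $g$ of largest magnitude, and output $\hat\chi_\alpha=\rho^{-|\alpha|}\hat g_\alpha$.

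\emph{Step 1: reduction to a net.}
Let $g^*_\alpha=\rho^{|\alpha|}\chi_\alpha$, and let $J$ be the union of the supports of $\hat g$ and $g^*$. Since $\hat g$ is a best $K'$-sparse approximation of the restriction $g_J$, we have $\norm{\hat g-g^*}_2\le2\norm{(g-g^*)_J}_2$. Let $\mathcal V$ be a union of $\frac12$-nets of the unit spheres of the coordinate subspaces of dimension at most $2K'$, with $\log|\mathcal V|=O(K'\log n)$. Then
\[
\norm{\hat\chi-\chi}_2\le4\eta^{-c/2}\max_{v\in\mathcal V}\;v\cdot(g-g^*).
\]
It suffices to show that this maximum has expectation $O(\eta^{1-3/r})$.

\emph{Step 2: the conditional mean of the label is almost a polynomial.}
Let $U_\rho$ be the Gaussian noise operator, $U_\rho\He_\alpha=\rho^{|\alpha|}\He_\alpha$. Assumption~\ref{as:indep} gives $\E[y\mid\bar x]=U_\rho f^*(\bar x)$. Let $P$ be the Hermite truncation of $U_\rho f^*$ at degree $d'$. It depends only on $\Lambda$, has $L^2$-norm at most $1$, and is within $\rho^{d'}\le\eta$ of $U_\rho f^*$ in $L^2$. Let $F(z)=\E[y\mid z]=\E[U_\rho f^*(\bar x)\mid z]$. By Jensen's inequality, Lemma~\ref{lem:encode} and Theorem~\ref{thm:preserve},
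\begin{equation}\label{eq:F}
\E|F(z)-\tilde P(\phi')|\le O(\eta^{1-2/r}).
\end{equation}

\emph{Step 3: a fixed run.}
Write $\hat\E$ for the average over $t$ in a fixed run. For $v\in\mathcal V$, let $q=\sum_\alpha v_\alpha\widetilde{\He}_\alpha$. It has $\norm q_2=1$ and at most $k$ variables. We have $v\cdot g=\hat\E[y'q(\phi')]$, and $v\cdot g^*$ is the inner product of the coefficient vectors of $\tilde P$ and $q$. Since $\phi'$ is Boolean, $(\phi')^U(\phi')^{U'}=(\phi')^{U\triangle U'}$. For distinct $U,U'$ of size at most $d'$, its average is at most $\lambda$ in magnitude, by Proposition~\ref{prop:calibrated}. Hence
\[
\big|\hat\E[\tilde P(\phi')q(\phi')]-v\cdot g^*\big|\le\lambda(k+1)^{d'}\le\eta.
\]
Let $\bar q$ be $q$ clipped to $[-\theta,\theta]$. Part~1 of Lemma~\ref{lem:moments} holds for $\hat\E$. It gives $\hat\E[(q-\bar q)(\phi')^2]\le\kappa^{2r}\theta^{2-2r}$ and $\hat\E[(y'-\tilde P(\phi'))^2]\le(1+\kappa)^2$. By the Cauchy--Schwarz inequality,
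\begin{align*}
v\cdot(g-g^*)&\le\hat\E\big[(y'-\tilde P(\phi'))\,\bar q(\phi')\big]+O(\eta^{1-1/r})\\
&\le\hat\E\big[(y-F(z))\,\bar q(\phi)\big]+4\theta\hat\eta+\theta\,\hat\E|F(z)-\tilde P(\phi')|+O(\eta^{1-1/r}),
\end{align*}
where $\hat\eta\le\eta$ is the fraction of corrupted rounds.

\emph{Step 4: taking expectations.}
The last three terms do not depend on $v$, and by \eqref{eq:F} their expectation is $O(\eta^{1-3/r})$. The vector $\phi_t$ is determined by the past and $z_t$, and $F(z_t)$ is the conditional mean of $y_t$ given these. So the first term is an average of martingale differences bounded by $2\theta$. Its maximum over $\mathcal V$ has expectation at most $2\theta\sqrt{2\log|\mathcal V|/T}$. This is at most $\eta$ for some $T=\poly(K/\eta)\log n$ that also satisfies \eqref{eq:T}.
\end{proof}

\subsection{Halfspaces}
\begin{proof}[Proof of Part 2]
Let $\norm w_2=1$. The degree-one part of $\chi$ is $\sqrt{2/\pi}\,w$. We use two phases of equal length. Each has noise rate at most $2\eta$; we may assume $\eta<\frac14$, and we rename $2\eta$ as $\eta$. In the first phase, Part~1 with $d=1$ and $c/2$ gives a $(K+1)$-sparse $\hat w$ with $\E\norm{\hat w-w}_2\le O(\eta^{1-c/2})$. Condition on this phase. Let $\omega,\hat\omega\in\R^m$ be obtained from $w,\hat w$ by repeating each entry $L$ times and dividing by $\sqrt L$, where $L=\lceil\eta^{-32}\rceil$.

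In the second phase, run Algorithm~\ref{alg:main} from scratch, without added noise, with $d=1$, an even $r\ge4/c$, and $k=(2K+1)L$. Let $h_t$ encode $x$ with independent permutations, repair it with the counters of round $t$, and return $\sign(\hat\omega\cdot\phi)$. Output the majority vote. As in Appendix~\ref{app:pac}, its expected error is at most $2\Pr(\sign(\hat\omega\cdot\phi')\ne y)+2\eta$.

\emph{Step 1: thresholds are stable.}
For $b\in\R$, let $F_b(v)=\min\{1,(\omega\cdot v-b)_+/\eta\}$. We apply Proposition~\ref{prop:stable}. Overwriting coordinate $j$ changes $\omega\cdot v$ by at most $2|\omega_j|\le2\eta$. So it changes $F_b$ by at most $2|\omega_j|/\eta$, and not at all unless $\sum_{i>j}\omega_iz_i$ lies in an $\F_j$-measurable interval of length $3\eta$. Given $\F_j$, the later relevant bits are independent and uniform. With $\sigma_j=\norm{\omega_{>j}}_2$, the Berry--Esseen theorem bounds the probability of that interval by $\min\{1,O(\eta/\sigma_j)\}$. Hence (a) holds with the constants $G_j=C|\omega_j|/\sqrt{\sigma_j^2+\eta^2}$. Since $\omega_j^2\le\eta^2$,
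\[
\sum_j\frac{\omega_j^2}{\sigma_j^2+\eta^2}\le2\sum_j\frac{\sigma_{j-1}^2-\sigma_j^2}{\sigma_{j-1}^2+\eta^2}\le2\log(1+\eta^{-2}).
\]
So (b) holds with $\Gamma=O(\sqrt{\log(1/\eta)})$. As $0\le F_b\le1$, we get $\E|F_b(z)-F_b(\phi')|\le O(\eta^{1-c})$. The same holds with $-\omega$ in place of $\omega$.

\emph{Step 2: the error.}
Let $b=\kappa\theta\norm{\hat w-w}_2$. If $\sign(\hat\omega\cdot\phi')\ne y$, then one of three events occurs.
\begin{itemize}[nosep]
\item $|(\hat\omega-\omega)\cdot\phi'|>b$. By Part~1 of Lemma~\ref{lem:moments} and Markov's inequality, this has probability at most $\eta$.
\item $y\,\omega\cdot z<b+\eta$. Then $|w\cdot x|<b+2\eta$ or $|w\cdot x-\omega\cdot z|>\eta$. By Lemma~\ref{lem:encode}, this has probability $O(b+\eta)$.
\item $y\,\omega\cdot z\ge b+\eta$ and $y\,\omega\cdot\phi'\le b$. By Step~1, this has probability $O(\eta^{1-c})$.
\end{itemize}
Finally, averaging over the first phase gives $\E b\le O(\eta^{1-c/2-1/r})\le O(\eta^{1-c})$.
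\end{proof}

\end{document}
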